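# Stability and Transient Performance of Secondary Frequency Control on Every Network: an Exact $\ell^q$-Passivity Criterion for Linearized Lossless Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which linear time-invariant secondary frequency control laws keep a linearized lossless power system stable when neither the network nor its size is known. An area is a group of buses with a common control law, which may be distributed or delayed. Any number of copies of given areas and of frequency dependent loads may be joined by arbitrary lines. We prove that no such interconnection has an exponentially growing mode if and only if, at each point of the open right half-plane, the areas and loads satisfy a common passivity inequality in some $\ell^q$ norm. The inequality may be rotated by an angle $\beta$ with $|1-2/q|\le\cos\beta$, where $\beta=0$ on the real axis. The usual tests correspond to $q=2$. They are not necessary: every other $q\in(1,\infty)$ is required by some integral controller for two machines. We also find the exact worst-case $\ell^q$ gain over all interconnections of areas. For finitely many rational frequency feedback laws, stability with a uniform margin implies a size-independent $\mathcal H_2$ bound per bus. Finally, we classify the frequency measurements that a single integrator may use in an area with at least three participating machines.

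## 1. Introduction

Secondary frequency control returns the frequency of a power system to its nominal value and divides the required power among the sources. Because this division is to be economic, the controllers of different buses are coupled through a coordinator or a communication network. The transmission network to which they are attached changes and grows, and is only partly known to the designer.

One approach to this uncertainty is passivity. It underlies the analysis of Gather-Broadcast control [4], distributed averaging integral control [5] and their extensions [6]. Xi and co-authors argued that integral laws give either overshoot or slow convergence, and proposed Power-Imbalance Allocation Control [2, 3], with a centralized version GBPIAC and a distributed version DPIAC. These laws are in general not passive. Xi, Lin and van Schuppen [1] computed their $\mathcal H_2$ norms on every network, assuming identical machines and equal power and communication Laplacians. Heterogeneous systems were treated by simulation. This raises the question of how far a law can depart from passivity and still be safe on every network.

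Sufficient conditions beyond passivity are known for devices attached to a single bus. Examples are the convex hull certificates of Lestas and Vinnicombe [7] and the multipliers of Pates and Mallada [8]. In [8] it is also shown, for a class of multipliers, that a device violating the test is destabilized by a suitable device satisfying it. Converse passivity theorems [9, 10] likewise let an adversary choose the dynamics of the environment. These results do not decide whether a given list of multi-bus controllers is safe when only the lines and the number of copies are unknown. Exact criteria such as [11] concern a given network with single-bus devices. That growth alone can destroy stability is known for higher-order consensus [12].

In this paper we answer the question for the linearized lossless model and linear time-invariant laws. The main contributions are:

(i) a necessary and sufficient condition, involving one area at a time, for the absence of growing modes in all interconnections of copies of the areas and frequency dependent loads (Theorem 4.4);

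(ii) an exact formula for the worst-case gain over all interconnections of areas (Theorem 4.6), and a size-independent $\mathcal H_2$ bound per bus for finitely many rational frequency feedback laws with a stability margin (Theorem 4.7);

(iii) a classification of the admissible rank-one integral actions for three or more machines (Theorems 5.1 and 5.2), and examples which are stable on every network but fail the test with $q=2$ (Theorem 5.2).

Several ingredients are borrowed. The sufficiency in (i) rests on the known $\ell^q$ sector of a symmetric Markov generator [13]. The duality between Laplacians and monotone maps is familiar from Zames–Falb multipliers [14] and, in the planar form used here, from cable webs under tension [15]. Copies of a system were used to make a multiplier test exact in [16], and our fixed point step follows the eigenvector argument for convex processes in [17]. The new step shows that linearity and replication reduce all monotone certificates to power laws. We are not aware of an earlier converse theorem of this form.

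Section 2 introduces the model and the control laws, and Section 3 formulates the problem. Section 4 contains the stability and performance analysis. Section 5 applies it to integral control, GBPIAC and DPIAC. Section 6 concludes.

## 2. The secondary frequency control laws

We linearize the lossless model of [1] at an operating point with line angles below $\pi/2$ and remove the passive loads by Kron reduction. This gives

$$\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=P_i-D_i\omega_i-\sum_l K_{il}(\theta_i-\theta_l)+u_i. \tag{1}$$

Here $\theta_i$ is the phase angle, $\omega_i$ the frequency deviation, $P_i$ the disturbance and $u_i$ the control input. A machine has $M_i,D_i>0$. A frequency dependent load, called a load below, has $M_i=0$, $D_i>0$ and $u_i=0$. The weights $K_{il}=K_{li}\ge0$ define a Laplacian $L$. All Laplacians in this paper are real and symmetric with nonnegative weights.

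Consider $n$ machines with the frequency feedback law $u=-C(s)\omega$. Put $M=\operatorname{diag}(M_i)$ and $D=\operatorname{diag}(D_i)$. The power which these machines draw from the lines is $A(s)\theta-P$, where

$$A(s)=s^2M+s\big(D+C(s)\big). \tag{2}$$

Only the following properties of $A$ are needed for the main theorem. Write $\mathbb C_+=\{\operatorname{Re}s>0\}$.

**Definition 2.1 (Area).** An area is a square matrix function $A(s)$ which is analytic on $\mathbb C_+$, real for real $s$, and such that $A(s)+A(s)^T$ is positive definite for all large real $s$.

The function (2) is an area if $C$ is analytic on $\mathbb C_+$, real on the real axis and bounded as $s\to+\infty$. Stable turbine dynamics and communication delays are thus allowed. Known lines inside an area can be included in $A$.

The laws of [1] use gains $k_1,k_2,k_3>0$, control prices $\alpha=\operatorname{diag}(\alpha_i)$ with $\alpha_i>0$, and the Laplacian $L_c$ of a connected communication graph. The economic participation factors are $b_i=\alpha_i^{-1}/\sum_l\alpha_l^{-1}$. Eliminating the controller states gives the following form.

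**Definition 2.2 (GBPIAC and DPIAC).** With $\phi(s)=s(s+k_2)/(k_1k_2)$, the two laws are, respectively,

$$C(s)=\frac{b\,\mathbf 1^T(sM+D)}{\phi(s)},\qquad C(s)=\big(\phi(s)I+k_3L_c\alpha\big)^{-1}(sM+D). \tag{3}$$

## 3. Problem formulation

Let $\mathcal A$ be a nonempty set of areas. An *interconnection* consists of finitely many members of $\mathcal A$, with repetitions allowed, finitely many loads, and a connected network on all the buses. It satisfies $H(s)\theta=P$ with

$$H(s)=\operatorname{diag}\big(A_1(s),\dots,A_R(s),\,sD_F\big)+L, \tag{4}$$

where the diagonal matrix $D_F$ contains the damping of the loads. A *growing mode* is a zero of $\det H$ in $\mathbb C_+$.

**Definition 3.1.** The set $\mathcal A$ is *scalably stable* if no interconnection has a growing mode.

This definition permits modes on the imaginary axis, such as those of integrators.

**Problem 3.2.** Which sets of areas are scalably stable, and what transient performance do they guarantee on every network?

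We measure passivity in the norm $\|\cdot\|_q$ of $\mathbb C^n$, $1\le q\le\infty$, by

$$m_q(B)=\sup_{t>0}\frac{1-\|I-tB\|_q}{t}=\inf_{t>0}\frac{-\log\|e^{-tB}\|_q}{t}.$$

This is minus the logarithmic norm of $-B$; see [18] for the following standard facts. For $1<q<\infty$,

$$m_q(B)=\min_{\|v\|_q=1}\operatorname{Re}\sum_i|v_i|^{q-2}\,\bar v_i\,(Bv)_i, \tag{5}$$

and at the endpoints

$$m_1(B)=\min_l\Big(\operatorname{Re}B_{ll}-\sum_{i\ne l}|B_{il}|\Big),\qquad m_\infty(B)=m_1(B^T). \tag{6}$$

The function $m_q$ is superadditive and positively homogeneous. Its value on a block diagonal matrix is the minimum over the blocks. Moreover,

$$m_q(B+zI)=m_q(B)+\operatorname{Re}z,\quad -\|B\|_q\le m_q(B)\le\operatorname{Re}B_{ii},\quad \|Bv\|_q\ge m_q(B)\|v\|_q .$$

Since $m_q(B)$ is both a supremum and an infimum of continuous functions, it is continuous in $(1/q,B)$. Let $\mathrm j=\sqrt{-1}$ and

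$$\Omega=\big\{(q,\beta)\in[1,\infty]\times[-\tfrac\pi2,\tfrac\pi2]:\ |1-2/q|\le\cos\beta\big\}.$$

This set is compact in the coordinates $(1/q,\beta)$.

**Definition 3.3.** A pair $(q,\beta)\in\Omega$ is a *certificate* for a set $\mathcal B$ of complex square matrices if $m_q(e^{-\mathrm j\beta}B)\ge0$ for all $B\in\mathcal B$.

If $A(s)/s$ is positive real, then $(2,\arg s)$ is a certificate for $A(s)$ and for the scalar $s$. This is ordinary passivity.

## 4. The stability and transient performance analysis

We first study constant matrices, then stability, and then performance.

### 4.1. Certificates and networks

The first lemma is known [13]. We include its short proof.

**Lemma 4.1.** *Every $(q,\beta)\in\Omega$ is a certificate for every Laplacian.*

*Proof:* If $q\in\{1,\infty\}$, then $\beta=0$ and (6) applies. Otherwise put $p=q-1$ and $U(z)=e^{\mathrm j\beta}|z|^{q-2}z$. In the polar frame at $z\neq0$, the symmetric part of the Jacobian of $U$ is

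$$|z|^{p-1}\begin{pmatrix}p\cos\beta&\frac12(p-1)\sin\beta\\ \frac12(p-1)\sin\beta&\cos\beta\end{pmatrix}.$$

It is positive semidefinite if

$$4p\cos^2\beta\ge(p-1)^2\sin^2\beta, \tag{7}$$

and (7) is equivalent to $|1-2/q|\le\cos\beta$. Integration along segments and continuity at $0$ show that $U$ is monotone:

$$\operatorname{Re}\Big[\overline{(U(x)-U(x'))}\,(x-x')\Big]\ge0. \tag{8}$$

Now $\operatorname{Re}\sum_i\overline{U(v_i)}(Lv)_i$ is the sum over the lines of $K_{il}$ times the left side of (8) at $(v_i,v_l)$. The claim follows from (5). $\square$

For the converse we temporarily allow areas to be rescaled and buses to be merged. A *fused matrix* over $\mathcal B$ is a matrix

$$T^T\operatorname{diag}(\mu_1B_1,\dots,\mu_RB_R)\,T+L. \tag{9}$$

Here $B_a\in\mathcal B$, the ratings $\mu_a$ are positive, and $L$ is a Laplacian. The matrix $T$ has entries $0$ and $1$, with exactly one $1$ in each row and at least one in each column. It assigns every bus to a vertex of $L$.

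**Lemma 4.2.** *If every fused matrix over $\mathcal B$ is nonsingular, then $\mathcal B$ has a certificate. If in addition all matrices in $\mathcal B$ are real, it has a certificate with $\beta=0$.*

*Proof:* The certificates of one matrix form a closed subset of $\Omega$. By compactness we may assume that $\mathcal B$ is finite.

*Step 1: a monotone map on a finite grid.* Fix an integer $J\ge1$ and put $\tau=e^{1/J}$, $\zeta=e^{\mathrm j\pi/(2J)}$ and $w=J^2$. For $N\ge0$ let

$$X_N=\{\tau^r\zeta^l:\ r,l\in\mathbb Z,\ -N\le r\le w+N\}.$$

A *state* is a pair $(B,v)$ with $B\in\mathcal B$ and all entries of $v$ in $X_N$. To each of the finitely many states we associate $F_{B,v}\in\mathbb C^{X_N}$, given by

$$F_{B,v}(x)=\sum_{i:\,v_i=x}(Bv)_i.$$

For $x\ne x'$ let $E_{xx'}\in\mathbb C^{X_N}$ take the value $x-x'$ at $x$, the value $x'-x$ at $x'$, and $0$ elsewhere. We claim that there is no relation

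$$\sum\mu_{B,v}F_{B,v}+\sum K_{xx'}E_{xx'}=0$$

with nonnegative coefficients and some $\mu_{B,v}>0$.

Suppose there is one. Take a block $\mu_{B,v}B$ for each state with a positive coefficient, assign its bus $i$ to the vertex $v_i$, and use the $K_{xx'}$ as line weights. The relation says that $\xi(x)=x$ is a null vector of (9). Remove the vertices without a bus one at a time, by deletion if they are isolated and by Kron reduction otherwise. This keeps $L$ a Laplacian and keeps the restriction of $\xi$ a null vector. The restriction is nonzero because $0\notin X_N$. We obtain a singular fused matrix, a contradiction.

By Motzkin's theorem of the alternative, some real linear functional is positive on all $F_{B,v}$ and nonnegative on all $E_{xx'}$. That is, there is a map $U:X_N\to\mathbb C$ which satisfies (8) and

$$\operatorname{Re}\sum_i\overline{U(v_i)}\,(Bv)_i\ge0\quad\text{for every state }(B,v), \tag{10}$$

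with strict inequality in (10).

*Step 2: rotations.* The maps $\zeta^{-l}U(\zeta^lx)$ have the same properties. Averaging over $l$, we may assume that

$$U(\tau^r\zeta^l)=\zeta^lh_r,\qquad h_r=f_r+\mathrm jg_r,\quad f_r,g_r\in\mathbb R.$$

If $\mathcal B$ is real, we also average with $\overline{U(\bar x)}$. Then $h$ is real, and in that case only real sequences are used below.

Apply (8) with $x=\tau^r$ and $x'=-\tau^r,\ \tau^{r-1},\ \pm\mathrm j\tau^{r-1}$. This gives

$$0\le f_{r-1}\le f_r,\qquad|\tau g_{r-1}-g_r|\le\tau f_r+f_{r-1}. \tag{11}$$

In particular $|h_{r-1}|\le4|h_r|$.

*Step 3: dilations.* Let $\mathcal K_N$ be the set of vectors $(h_0,\dots,h_w)$ which extend to a sequence $(h_r)_{-N\le r\le w+N}$ satisfying (8) and (10). It is a projection of a polyhedral cone, hence a closed convex cone. It is not $\{0\}$, because strict inequality in (10) for $v=\mathbf 1$ forces $h_0\ne0$. The cones decrease with $N$. By compactness of the unit sphere, $\mathcal K=\bigcap_N\mathcal K_N\ne\{0\}$.

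For $h\in\mathcal K$ let $S(h)$ be the set of elements of $\mathcal K$ of the form $(z,h_0,\dots,h_{w-1})$. The map $S$ has convex values and a closed graph, and $|z|\le4|h_0|$ by (11).

The set $S(h)$ is nonempty. Indeed, extend $h$ to a map $U$ on $X_{N+1}$. By linearity, $U(x/\tau)$ satisfies (8) and (10) on $X_N$. Hence $(z_N,h_0,\dots,h_{w-1})\in\mathcal K_N$ for some $z_N$ with $|z_N|\le4|h_0|$. A limit point as $N\to\infty$ lies in $S(h)$.

We claim that $\mathcal K$ contains a nonzero $h$ with

$$h_{r-1}=y\,h_r\quad(1\le r\le w)\qquad\text{for some }y\ge0. \tag{12}$$

If $\mathcal K$ contains $\pm h\ne0$, then $f=0$, and (11) gives (12) with $y=1/\tau$. Otherwise there is a real linear functional $\psi$ which is positive on $\mathcal K\setminus\{0\}$, and $\mathcal K\cap\{\psi=1\}$ is compact and convex. On this set consider

$$h\mapsto\Big\{\frac{h+h'}{\psi(h+h')}:\ h'\in S(h)\Big\}.$$

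This map has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $h$. The corresponding $h'$ equals $\psi(h')h$, which gives (12).

By (12), $h_w\ne0$. Normalize $h_w=e^{\mathrm j\beta}$, where $|\beta|\le\pi/2$. From (11), $y\le1$ if $\cos\beta>0$, and $y=1/\tau$ if $\cos\beta=0$. Write $y=\tau^{-p}$ with $p\in[0,\infty]$, and divide all radii by $\tau^w$. We conclude that

$$U(x)=e^{\mathrm j\beta}|x|^p\,\frac{x}{|x|} \tag{13}$$

satisfies (8) and (10) on the grid points with $e^{-J}\le|x|\le1$. Here $|x|^\infty$ means $0$ for $|x|<1$ and $1$ for $|x|=1$.

*Step 4: refinement.* Let $J\to\infty$ along a subsequence on which $(p,\beta)$ converges in $[0,\infty]\times[-\pi/2,\pi/2]$. We keep the notation $(p,\beta)$ for the limit and put $q=p+1$.

Approximating $x'=te^{\mathrm j\varphi}$, $0<t<1$, by grid points, we obtain (8) for the map (13) at $(1,x')$. Minimizing over $\varphi$ gives

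$$(1+t^{p+1})\cos\beta\ge|te^{-\mathrm j\beta}+t^pe^{\mathrm j\beta}|,$$

and hence

$$(1-t^2)(1-t^{2p})\cos^2\beta\ge(t-t^p)^2\sin^2\beta.$$

If $p=\infty$, letting $t\to1$ gives $\beta=0$. If $p<\infty$, dividing by $(1-t)^2$ and letting $t\to1$ gives (7). Thus $(q,\beta)\in\Omega$.

In the same way, (10) holds for every $v$ with one entry of modulus $1$ and all other moduli in $(0,1)$. For $1<q<\infty$, the multiples of these vectors are dense, so (5) gives $m_q(e^{-\mathrm j\beta}B)\ge0$. For $q=1$, take $v_l=1$ and let the other entries tend to $0$ with the least favourable phases. This gives column dominance in (6). For $q=\infty$, let their moduli tend to $1$ instead. This gives row dominance. $\square$

The next lemma removes the ratings and the merged buses.

**Lemma 4.3.** *Suppose that the fused matrix (9) is singular.*

*(a) If $B_a=A_a(s_0)$ for areas $A_a$ and $s_0\in\mathbb C_+$, then some connected network of copies of the $A_a$ has a growing mode.*

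*(b) For every $q$ and $\varepsilon>0$ there are a block diagonal matrix $B$ made of copies of the $B_a$, a connected Laplacian $L'$ and a vector $v\ne0$ with $\|(B+L')v\|_q\le\varepsilon\|v\|_q$.*

*Proof:* Let $L_1$ join all buses assigned to the same vertex by lines of weight one, so that $\ker L_1=\operatorname{range}T$. Choosing one bus for each vertex gives a Laplacian $L_2$ on the buses with $T^TL_2T=L$. Put $Z=\operatorname{diag}(\mu_aB_a)+L_2$.

We use the following replication. If the ratings are integers, replace block $a$ by $\mu_a$ copies. Replace a line of weight $K$ between buses with ratings $\mu,\mu'$ by lines of weight $K/(\mu\mu')$ between all their copies. Give each copy of a bus the same entry of $v$ as the original. The residual at each copy is then the original residual divided by the rating. Rational ratings are reduced to this case by multiplying the whole matrix by a common denominator.

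(a) Let $Z$ depend on $s$ through $A_a(s)$. In a basis adapted to $\operatorname{range}T$ and its orthogonal complement one sees that

$$\kappa^{-\operatorname{rank}L_1}\det\big(Z(s)+\kappa L_1\big)\to c\,\det\big(T^TZ(s)T\big)\qquad(\kappa\to\infty)$$

locally uniformly, with $c>0$. The limit vanishes at $s_0$. By Definition 2.1 it does not vanish for large real $s$. By Hurwitz's theorem, the left side has a zero in $\mathbb C_+$ for large $\kappa$. Such a zero persists under a small change which makes the ratings rational and all line weights positive. Replication preserves the null vector and gives a connected network.

(b) Let $\xi$ be a null vector of (9). Since $T^TZT\xi=0$, we have $ZT\xi=-L_1x$ for some $x$. The vector $v=T\xi+x/\kappa$ tends to $T\xi\ne0$, and

$$(Z+\kappa L_1)v=Zx/\kappa\to0.$$

Fix a large $\kappa$, then perturb and replicate as in (a). The common denominator cancels in the ratio of the two norms, so this ratio is as small as desired. $\square$

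### 4.2. Stability analysis

**Theorem 4.4.** *For any set $\mathcal A$ of areas, the following are equivalent.*

*(i) $\mathcal A$ is scalably stable.*

*(ii) For every $s\in\mathbb C_+$ there are $q\in[1,\infty]$ and $\beta\in[-\pi/2,\pi/2]$, with $\beta=0$ if $s$ is real, such that*

$$\Big|1-\frac2q\Big|\le\cos\beta,\qquad\operatorname{Re}(e^{-\mathrm j\beta}s)\ge0,\qquad m_q\big(e^{-\mathrm j\beta}A(s)\big)\ge0\quad\text{for all }A\in\mathcal A. \tag{14}$$

*Proof:* Assume (i) and fix $s\in\mathbb C_+$. Let $\mathcal B$ consist of the matrices $A(s)$ and the scalar $s$, which is the block of a load and satisfies Definition 2.1. By Lemma 4.3(a), all fused matrices over $\mathcal B$ are nonsingular. Lemma 4.2 gives (ii).

Assume (ii), and let $H$ be as in (4). By Lemma 4.1 and superadditivity, for every $\varepsilon>0$,

$$m_q\Big(e^{-\mathrm j\beta}\big(H(s)+\varepsilon(1+s)I\big)\Big)\ge\varepsilon\big(\cos\beta+\operatorname{Re}(e^{-\mathrm j\beta}s)\big).$$

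Both terms on the right are nonnegative. They vanish together only if $\beta=\pm\pi/2$ and $s$ is real, which is excluded. So $\det(H(s)+\varepsilon(1+s)I)$ has no zero in $\mathbb C_+$. By Hurwitz's theorem, $\det H$ either has no zero there or vanishes identically. It is nonzero for large real $s$, which proves (i). $\square$

**Remark 4.5.** For areas with one bus, $m_q$ does not depend on $q$, and (14) is a half-plane test of the kind in [7, 8]. The exponent matters only when a controller couples several buses.

The quantification over copies is essential. A single GBPIAC area is stable on every network, because its total control input does not depend on the line flows [3]. Corollary 5.3 shows that several copies need not be.

For a distributed law such as DPIAC, which is meant to work for every size and every choice of communication weights, copies are no additional requirement. Joining their communication graphs by weak links gives one connected system, and a growing mode persists by Hurwitz's theorem.

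### 4.3. Transient performance analysis

In this subsection we consider interconnections without loads. The transfer matrix from $P$ to $\omega$ is $G(s)=sH(s)^{-1}$. Let $s$ be any point at which the areas are defined, possibly on the imaginary axis, and put

$$\delta_q(s)=\inf_{H}\ \min_{v\ne0}\frac{\|H(s)v\|_q}{\|v\|_q},$$

where $H$ ranges over these interconnections. For $s\ne0$, the worst-case gain is $\sup_H\|G(s)\|_q=|s|/\delta_q(s)$.

**Theorem 4.6.** *For every $q\in[1,\infty]$,*

$$\delta_q(s)=\max\Big\{0,\ \max_{\beta:\,(q,\beta)\in\Omega}\ \inf_{A\in\mathcal A}m_q\big(e^{-\mathrm j\beta}A(s)\big)\Big\}. \tag{15}$$

*In particular, $\delta_2(s)$ is the distance from $(-\infty,0]$ to the convex hull of the numerical ranges of the matrices $A(s)$.*

*Proof:* The inner maximum exists by upper semicontinuity. Lemma 4.1 gives the inequality $\ge$.

For the converse, let $0<\delta<\delta_q(s)$. Let $\mathcal B$ consist of all matrices

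$$\operatorname{diag}\big(A_1(s),\dots,A_R(s)\big)+\Delta,\qquad A_a\in\mathcal A,\quad R\ge1,\quad\|\Delta\|_q\le\delta,$$

where $\Delta$ is a full complex matrix. A block diagonal matrix of such perturbations again has norm at most $\delta$. So every connected network of members of $\mathcal B$ satisfies $\|(B+L')v\|_q\ge(\delta_q(s)-\delta)\|v\|_q$. By Lemmas 4.3(b) and 4.2, $\mathcal B$ has a certificate $(q',\beta)$.

We show that $q'=q$. Take copies of one area $A$, with $N$ buses in total, and put $a=1+\|A(s)\|_{q'}$. Superadditivity gives $m_{q'}(\Delta)\ge-a$ whenever $\|\Delta\|_q\le\delta$, since this set of perturbations is invariant under multiplication by complex numbers of modulus one. Hence $\|e^{z\Delta}\|_{q'}\le e^{a|z|}$ for all $z\in\mathbb C$. Cauchy's estimate on $|z|=1/a$ gives $\|\Delta\|_{q'}\le ea$, which is the classical Bohnenblust–Karlin argument.

Now consider $\delta N^{-1/q}\mathbf 1\mathbf e_1^T$ and $\delta N^{1/q-1}\mathbf e_1\mathbf 1^T$, where $\mathbf e_1$ is the first unit vector. Both have $q$-norm $\delta$. Their $q'$-norms are $\delta N^{\pm(1/q'-1/q)}$, and these stay bounded as $N\to\infty$ only if $q'=q$.

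Finally, the choice $\Delta=-\delta e^{\mathrm j\beta}I$ gives $m_q(e^{-\mathrm j\beta}A(s))\ge\delta$ for all $A$. Letting $\delta\uparrow\delta_q(s)$ proves (15). For $q=2$, (15) is the separation formula for the distance between a convex set and the cone $(-\infty,0]$. $\square$

Thus a size-independent $\mathcal H_\infty$ norm requires a certificate with $q=2$. The $\mathcal H_2$ norm used in [1],

$$\|G\|_{\mathcal H_2}^2=\frac1\pi\int_0^\infty\|G(\mathrm j\nu)\|_F^2\,d\nu,$$

with $\|\cdot\|_F$ the Frobenius norm, behaves differently. For $d>0$ let $\mathcal A_d$ consist of the areas $A(s)+s\Delta(s)I$, where $A\in\mathcal A$ and $\Delta$ is a stable real rational scalar function with $\|\Delta\|_{\mathcal H_\infty}\le d$. This models unknown dynamic damping of size $d$.

**Theorem 4.7.** *Let $\mathcal A$ be a finite set of areas of the form (2). Assume that each $C$ is proper and real rational, with no pole in the closed right half-plane except possibly at $0$. If $\mathcal A_d$ is scalably stable, there is $\nu_0\ge0$, depending only on $\mathcal A$ and $d$, with the following property. For every interconnection of members of $\mathcal A$ with $N$ buses and no loads, $G$ is stable and*

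$$\|G\|_{\mathcal H_2}^2\le\frac1d\sum_{i=1}^N\frac1{M_i}+\frac{3\nu_0N}{\pi d^2}. \tag{16}$$

*Proof:* Fix $\nu>0$. Apply Theorem 4.4 to $\mathcal A_d$ at points tending to $\mathrm j\nu$, and take a limit of the pairs. This gives a certificate $(q,\beta)$ at $\mathrm j\nu$ with $\sin\beta\ge0$. Constants and first-order all-pass functions give $\Delta(\mathrm j\nu)$ any value of modulus $d$. Therefore

$$m_q\big(e^{-\mathrm j\beta}A(\mathrm j\nu)\big)\ge d\nu\qquad(A\in\mathcal A), \tag{17}$$

and Lemma 4.1 gives $\|G(\mathrm j\nu)\|_q\le1/d$.

If $q\le2$, every column of $G(\mathrm j\nu)$ has Euclidean norm at most $1/d$. If $q\ge2$, the same holds for every row, by duality. In both cases

$$\|G(\mathrm j\nu)\|_F^2\le N/d^2,\qquad|\operatorname{tr}G(\mathrm j\nu)|\le N/d. \tag{18}$$

So the rational matrix $G$ has no pole on the imaginary axis, and it is stable. Since $sG(s)\to M^{-1}$ at infinity, closing the contour in $\mathbb C_+$ gives

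$$\frac1\pi\int_0^\infty\operatorname{Re}\operatorname{tr}G(\mathrm j\nu)\,d\nu=\frac12\sum_i\frac1{M_i}. \tag{19}$$

Put $Y=D+C$, so that $A(\mathrm j\nu)/\nu=-\nu M+\mathrm jY(\mathrm j\nu)$. A diagonal entry in (17) gives $\nu M_i\cos\beta\le|Y_{ii}(\mathrm j\nu)|$. Hence $\beta\to\pi/2$ and $q\to2$ as $\nu\to\infty$. Since $m_q(e^{-\mathrm j\beta}M)\ge0$, (17) also gives $m_q(\mathrm je^{-\mathrm j\beta}Y(\mathrm j\nu))\ge d$. In the limit, $m_2(Y(\infty))\ge d$.

Choose $\nu_0$ such that $m_2(Y(\mathrm j\nu))\ge d/2$ for all areas and all $\nu>\nu_0$. The inertia and the lines do not contribute to the Hermitian part of $G(\mathrm j\nu)^{-1}$. Therefore

$$\|G(\mathrm j\nu)\|_F^2\le\frac2d\operatorname{Re}\operatorname{tr}G(\mathrm j\nu)\qquad(\nu>\nu_0).$$

Together with (18) and (19), this yields

$$\|G\|_{\mathcal H_2}^2\le\frac{\nu_0N}{\pi d^2}+\frac2d\Big(\frac12\sum_i\frac1{M_i}+\frac{\nu_0N}{\pi d}\Big),$$

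which is (16). $\square$

For identical machines, the first term of (16) has the same form as the term $(n-1)/(2md)$ found for GBPIAC in [1]. Here the stability margin takes the place of the damping, and neither homogeneity nor passivity is assumed.

## 5. Case studies

The examples in this section are analytic.

### 5.1. Integral action with economic dispatch

Suppose that $sC(s)\to bc^T$ as $s\downarrow0$, where $b_i>0$, $\sum_ib_i=1$ and $c\ne0$. The law then integrates the measurement $c^T\omega$ and distributes the result with the participation factors $b$. No restriction is placed on its faster dynamics.

**Theorem 5.1.** *Consider such an area of the form (2) with $n\ge3$ machines. Suppose that no network of copies of this area, without loads, has a growing mode. Then one of the following holds:*

*(a) $c$ is a positive multiple of $b$;*

*(b) $c$ is a positive multiple of a unit vector $\mathbf e_i$, and $b_i\ge1/2$.*

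*Proof:* By Lemmas 4.3(a) and 4.2, $A(s)$ has a certificate with $\beta=0$ for each real $s>0$. Letting $s\downarrow0$ gives $m_q(bc^T)\ge0$ for some $q$.

If $q=1$, then (6) gives $b_ic_i\ge(1-b_i)|c_i|$. So $c_i\ne0$ implies $c_i>0$ and $b_i\ge1/2$. As $n\ge3$, there is only one such index, and (b) holds.

If $q=\infty$, then $c_i\ge\sum_{l\ne i}|c_l|$ for every $i$. Summing over $i$ gives $c=0$, which is excluded.

Let $1<q<\infty$ and $\chi(x)=|x|^{q-2}x$. By (5),

$$(c^Tv)\sum_ib_i\chi(v_i)\ge0\qquad(v\in\mathbb R^n).$$

The second factor must therefore vanish on the hyperplane $c^Tv=0$. If some $c_i$ were zero, $v=\mathbf e_i$ would contradict this. The vectors $\mathbf e_i/c_i-\mathbf e_l/c_l$ show that $b_i/\chi(c_i)$ does not depend on $i$. The vector $\mathbf e_1/c_1+\mathbf e_2/c_2-2\mathbf e_3/c_3$ then gives $2=2^{q-1}$. So $q=2$ and $c$ is a multiple of $b$. The multiple is positive because $b_ic_i\ge m_q(bc^T)\ge0$. $\square$

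The next theorem shows that both alternatives occur, that the threshold $1/2$ is sharp, and that two machines allow every exponent.

**Theorem 5.2.** *Let $\mathcal A$ consist of one area (2) with $C(s)=k\,bc^T/s$ and arbitrary $M_i,D_i>0$.*

*(a) If $c=b$, then $\mathcal A$ is scalably stable for all $k>0$.*

*(b) If $c=\mathbf e_1$ and $b_1>1/2$, then $\mathcal A$ is scalably stable for all small $k>0$.*

*(c) Let $n=2$, $q\in(1,\infty)\setminus\{2\}$ and $b_i=c_i^{q-1}$, where $c_1,c_2$ are positive and different. Then $\mathcal A_d$ is scalably stable for all small $k,d>0$. The exponent of every certificate of $A(s)$ tends to $q$ as $s\to0$. Over the interconnections without loads, $\|G\|_{\mathcal H_2}^2/N$ is bounded and $\|G\|_{\mathcal H_\infty}$ is unbounded.*

*Proof:* (a) The matrix $A(s)/s$ is positive real, so $(2,\arg s)$ satisfies (14).

For (b) and (c) it suffices, by conjugation, to consider $s=\sigma+\mathrm j\nu$ with $\sigma>0$ and $\nu\ge0$. We only use $\beta\in[0,\pi/2]$, so $\operatorname{Re}(e^{-\mathrm j\beta}s)\ge0$. The diagonal part of $A$ satisfies

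$$\operatorname{Re}\big[e^{-\mathrm j\beta}(M_is^2+D_is)\big]\ge D_i(\sigma\cos\beta+\nu\sin\beta)+2M_i\sigma\nu\sin\beta-M_i\nu^2\cos\beta. \tag{20}$$

(b) For $\nu=0$ use the pair $(1,0)$. For $\nu\ge k/D_{\min}$ use $(2,\pi/2)$, together with $\|b\mathbf e_1^T\|_2\le1$.

For small $\nu>0$ take $\beta=\sqrt\nu$, $p=\tan^2(\beta/2)$ and $q=1+p$. Then $|1-2/q|=\cos\beta$. Put $\rho=(1-b_1)/b_1<1$. For $\|v\|_q=1$, the expression in (5) for $e^{-\mathrm j\beta}b\mathbf e_1^T$ is at least

$$|v_1|\big(b_1|v_1|^p\cos\beta-(1-b_1)\big)\ge-(\rho/\cos\beta)^{1/p}.$$

The last inequality holds because the left side is negative only when $|v_1|<(\rho/\cos\beta)^{1/p}$. Since $p\sim\nu/4$, this bound is exponentially small in $1/\nu$, whereas (20) is at least $D_{\min}\nu^{3/2}/2$ for small $\nu$. So there is $\nu_1>0$ such that the pair is a certificate for all $0<\nu\le\nu_1$ and $k\le1$. For $k\le\min\{1,D_{\min}\nu_1\}$, all $s$ are covered.

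(c) Let $U$ be the map of Lemma 4.1. Since $b_iU(v_i)=U(c_iv_i)$, the expression in (5) for $e^{-\mathrm j\beta}bc^T$ is the left side of (8) at $(c_1v_1,-c_2v_2)$. Thus $(q,\beta)$ is a certificate for $bc^T$ whenever $(q,\beta)\in\Omega$.

Let $\beta_0=\arccos|1-2/q|\in(0,\pi/2)$ and $\nu_1=D_{\min}\tan\beta_0/(2M_{\max})$. Assume that $k\|b\|_2\|c\|_2\le D_{\min}\nu_1/2$. Then (20) gives the following bounds.

| Range | Pair | Lower bound on the margin of $A(s)$ |
|---|---|---|
| $\nu=0$ | $(q,0)$ | $D_{\min}\sigma$ |
| $0<\nu\le\nu_1$ | $(q,\beta_0)$ | $D_{\min}(\sigma\cos\beta_0+\frac12\nu\sin\beta_0)$ |
| $\nu>\nu_1$ | $(2,\pi/2)$ | $2M_{\min}\nu_1\sigma+\frac12D_{\min}\nu$ |

For small $d$, each bound is at least $d|s|$. As $|\Delta(s)|\le d$ on $\mathbb C_+$, Theorem 4.4 applies to $\mathcal A_d$. Theorem 4.7 then gives the $\mathcal H_2$ bound.

Any limit $(q',\beta')$ of certificates as $s\to0$ is a certificate for $bc^T$. If $\cos\beta'=0$, then $q'=2$ and $bc^T$ would be symmetric, which it is not. By (6), $q'=1$ would force $b_1=b_2$, and $q'=\infty$ would force $c_1=c_2$. In the remaining case, the argument with real vectors in Theorem 5.1 gives $b_1/b_2=(c_1/c_2)^{q'-1}$. Hence $q'=q$.

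In particular, $A(\mathrm j\nu)$ has no certificate with exponent $2$ for small $\nu>0$. By Theorem 4.6, $\delta_2(\mathrm j\nu)=0$ there, so the $\mathcal H_\infty$ norms are unbounded. $\square$

### 5.2. GBPIAC and DPIAC

**Corollary 5.3.** *Consider $n\ge3$ machines for which the products $\alpha_iD_i$ are not all equal, controlled by GBPIAC or DPIAC with any positive gains. Then some connected network of copies of this area has a growing mode. For DPIAC this remains true when the copies are joined into one connected communication graph by sufficiently weak links.*

*Proof:* The matrix $L_c\alpha$ is similar to a positive semidefinite matrix, and its spectral projection at the eigenvalue $0$ is $b\mathbf 1^T$. Both laws in (3) therefore satisfy $sC(s)\to k_1b\,\mathbf 1^TD$. The vector $c=k_1D\mathbf 1$ meets neither alternative of Theorem 5.1. The last statement follows as in Remark 4.5. $\square$

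**Remark 5.4.** Corollary 5.3 conflicts with the sufficient gain condition in Theorem 4.2 of the arXiv version of [3], which a large ratio $k_2/k_1$ always satisfies. The instability can also be checked by hand in a small case.

Take two copies of a two-machine area with $b_1>b_2$ and $D_1<D_2$. Merge machine 1 of each copy with machine 2 of the other, and join the two resulting vertices by a line of weight $K$. With $x=(1,-1)^T$, the antisymmetric mode satisfies

$$x^TA(s)x+2K=0.$$

As $s\downarrow0$, the left side tends to $k_1(b_1-b_2)(D_1-D_2)+2K$, which is negative for small $K$. It tends to $+\infty$ as $s\to\infty$. So there is a positive root, and a growing mode persists when the merged buses are joined by strong lines instead.

**Remark 5.5.** The homogeneous case of [1] is safe. More generally, let $M=\tau_0D$ with $\tau_0>0$, let $\alpha D$ be a multiple of $I$, and let $k_2>k_1$. For DPIAC, the matrix $D^{-1/2}A(s)D^{-1/2}/s$ is then diagonalized by a constant orthogonal matrix. Its entries are

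$$y(s)=(\tau_0s+1)\Big(1+\frac1{\phi(s)+\lambda}\Big),\qquad\lambda\ge0.$$

With $z=\lambda-\nu^2/(k_1k_2)$,

$$\operatorname{Re}y(\mathrm j\nu)=1+\frac{z+\tau_0\nu^2/k_1}{z^2+\nu^2/k_1^2}\ge1-\frac{k_1}{k_2}.$$

The only poles of $y$ outside the open left half-plane lie at $\infty$ and possibly at $0$, and are simple with positive residues. Hence $A(s)/s-dI$ is positive real for $d=(1-k_1/k_2)D_{\min}$. Theorems 4.4 and 4.7 then apply for every communication graph.

## 6. Conclusion

For linearized lossless power systems with linear time-invariant control, the absence of growing modes in all networks of copies of the areas and loads is equivalent to a rotated passivity inequality in some $\ell^q$ norm. The exponent $2$ is needed for a size-independent $\mathcal H_\infty$ norm. It is needed neither for stability nor for a bounded $\mathcal H_2$ norm per bus. With three or more participating machines, a single frequency integrator may measure only the participation-weighted mean frequency or the frequency of one machine with at least half of the participation.

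The proof gives no bound on the size of a destabilizing network, and that network need not be geographically realistic. For $q\notin\{1,2,\infty\}$, evaluating (5) is a nonconvex problem, although its dimension is that of one area. Effective bounds, restricted topologies, lossy lines and nonlinear laws remain open.
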